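# INTEGRAL BOUNDARY POINTS OF POLYHEDRA WITH SMALL DENOMINATORS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

The *integer hull* $P_I$ of a rational polyhedron $P$ is the convex hull of its integral points. A vertex of $P_I$ need not be a vertex of $P$; it may lie in the relative interior of a face of high dimension. This paper bounds that dimension.

We consider the polyhedra

$$P(b;b')=\{x \mid b\le Ax\le b'\},$$
$$Q(b;b';c;c')=\{x \mid b\le Ax\le b',\ c\le x\le c'\},$$

where $A$ is a fixed integral matrix and the bounds are integral or infinite. Suppose for the moment that $A$ has rank $n$, the number of its columns, and let $\Delta$ be the largest absolute value of its $n$ by $n$ minors. The theorem of Hoffman and Kruskal [8] says that the dimension in question is $0$ for all $P(b;b')$ exactly when $\Delta=1$. Veselov and Chirkov [14] showed that it is at most $1$ when $\Delta=2$. Kuhlmann and Weismantel [10] recently proved the bound $\Delta-1$, which is the best possible in terms of $\Delta$ alone and the strongest result of this kind known to us.

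Theorem 1 shows that a bound polynomial in $\log\Delta$ holds when the denominators are small. If every vertex of every $P(b;b')$ has denominator at most $q$, then each vertex of the integer hull lies on a face of dimension at most

$$C\,q^{36}(\log_2\Delta)^7,$$

where $C$ is an absolute constant. The size of $A$ does not enter. For half-integral systems, or for any fixed $q$, this is an exponential improvement on $\Delta-1$. Theorem 2 gives the corresponding results for $Q$ and for systems in standard form. Both theorems are stated in Section 1. They are deduced in Sections 2 and 3 from Theorem 4, a sufficient condition for a lattice to contain a nonzero vector with entries $0,+1,-1$. Section 4 quotes the one recent result that we need, and Section 5 proves Theorem 4. Section 6 gives examples in which the dimension is at least $(q-1)\log_q\Delta$, so the bound is correct up to a fixed power.

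The exponents are presumably far from the best. Our bound improves on $\Delta-1$ only when $\Delta$ is large and $q$ is below a small power of $\Delta$. In the remaining range the bound of [10] is the better one.

## 1. DEFINITIONS AND THEOREMS

Let $A$ be an $m$ by $n$ integral matrix of rank $r\ge1$. A *basis* is a set $S$ of $r$ linearly independent rows; the same letter denotes the matrix they form. The group

$$G_S=\mathbb Z^S/S\mathbb Z^n$$

is finite, and its order is the number $\gcd(S)$ of [8], the greatest common divisor of the $r$ by $r$ minors of $S$. Define

$$\Delta(A)=\text{the largest order of a group } G_S,$$
$$\kappa(A)=\text{the largest order of a unit vector in a group } G_S .$$

Thus $\kappa(A)\le\Delta(A)$, and if one of them is $1$ so is the other.

The number $\kappa(A)$ measures denominators. Suppose that each minimal face of each $P(b;b')$ contains a point $x$ such that $tx$ is integral for some integer $t$ with $1\le t\le q$. Applying this to the polyhedra $\{x\mid Sx=u\}$, with $u$ a unit vector, gives $\kappa(A)\le q$. Bounded denominators are the subject of Appa and Kotnyek [3]. By Lemma 1 below, $\kappa$ is also a form of the circuit imbalance studied in [7].

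The *depth* of a face of a polyhedron is its dimension minus the dimension of the minimal faces. The *slack* of the row $A_i$ at a point $x$ of $P(b;b')$ is the smaller of $A_ix-b_i$ and $b_i'-A_ix$. Throughout,

$$f(\kappa,\Delta)=C\kappa^{36}(\log_2\Delta)^7,$$

where $C$ is an absolute constant fixed in Section 5.

**THEOREM 1.** *Let $\kappa=\kappa(A)$ and $\Delta=\Delta(A)$. Suppose that $P=P(b;b')$ contains an integral point, and let $\ell$ be the dimension of its minimal faces. Then:*

(1.1) *every minimal face of $P_I$ lies in a face of $P$ of depth at most $f(\kappa,\Delta)$;*

(1.2) *at every integral point of a minimal face of $P_I$ there are $n-\ell$ linearly independent rows with slack less than $\kappa$, and all but at most $f(\kappa,\Delta)$ of them have slack $0$.*

The sufficiency in the Hoffman–Kruskal theorem is the case $\Delta=1$, where $f=0$. Indeed, a minimal face of $P$ is the only minimal face of a cone $\{x\mid Sx\ge\beta\}$, where $S$ is a set of independent rows and $\beta$ is integral. This cone has integral points, so by (1.1) its minimal face has one. For general $\Delta$, statement (1.1) applied to a face of $P$ shows that a face with an integral point has one on a subface of depth at most $f(\kappa,\Delta)$.

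**THEOREM 2.** *Let $\Delta$, $q$ and $\kappa$ be positive integers.*

(1.3) *Suppose that every minor of $A$ has absolute value at most $\Delta$. Suppose also that every vertex of every $Q=Q(b;b';c;c')$ becomes integral when multiplied by some positive integer at most $q$. Then every vertex of $Q_I$ lies on a face of $Q$ of dimension at most $f(q,\Delta)$.*

(1.4) *Let $W$ be a $k$ by $n$ integral matrix of rank $k$ whose $k$ by $k$ minors have absolute value at most $\Delta$. Suppose that the primitive integral vectors of minimal support in its kernel have entries of absolute value at most $\kappa$. Then every vertex of the integer hull of $\{x\mid Wx=b,\ x\ge0\}$ has at most $k+f(\kappa,\Delta)$ nonzero coordinates.*

Statement (1.3) extends the sufficiency of total unimodularity, which is the case $\Delta=q=1$. Statement (1.4) should be compared with the bound $k+\Delta-1$ of [10] and the bound $k+\log_2\sqrt{\det WW^T}$ of [2]. In the latter, the excess over $k$ can grow with $k$ even when $W$ is totally unimodular.

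## 2. PROOF OF THEOREM 1

It is convenient to work with lattices. Let $L\subset\mathbb Z^m$ be a lattice of rank $r$, and let $V$ be the real space it spans. The $m$ coordinates, regarded as linear functions on $V$, are the *rows* of $L$. A *basis* is a set $B$ of $r$ independent rows.

For $j$ in $B$, the *fundamental vector* $e_j$ is the vector of $V$ on which row $j$ is $1$ and the other rows of $B$ are $0$. The $m$ by $r$ matrix with these columns is the *tableau* of $B$. Let $\Lambda_B$ be the lattice generated by the $e_j$. It contains $L$, and we put $G_B=\Lambda_B/L$.

Let $\Delta(L)$ be the largest order of a group $G_B$, and let $\kappa(L)$ be the largest order of a fundamental vector modulo $L$. For $L=A\mathbb Z^n$ these are $\Delta(A)$ and $\kappa(A)$. Comparing determinants gives the following fact.

(2.1) The minor of the tableau of $B$ with rows $R$ and columns $J$ is nonzero exactly when $B'=(B-J)\cup R$ is a basis. Its absolute value is then $|G_{B'}|/|G_B|$.

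A *section* of $L$ is a lattice $L_I=\{z\in L\mid z_i=0\text{ for } i\in I\}$. If $J\subset B$, the section $L_{B-J}$ spans the same space as the $e_j$ with $j$ in $J$. It has $J$ as a basis, with the same fundamental vectors. We call it the section *spanned by* these vectors.

**LEMMA 1.** (a) *$\kappa(L)$ is the largest absolute value of an entry of a primitive vector of $L$ of minimal support. If $e_j$ has order $d$ modulo $L$, then its entries have the form $a/d$, with $a$ an integer and $|a|,d\le\kappa(L)$.*

(b) *Neither $\Delta$ nor $\kappa$ increases when we pass to a section or delete coordinates.*

**PROOF.** Let $z$ be primitive in $L$ and of minimal support, and let $z_i\ne0$. The rows vanishing on $z$ have rank $r-1$. Hence $z/z_i$ is a fundamental vector, and its order is $|z_i|$. Conversely, if $e_j$ has order $d$, then $de_j$ is primitive, has minimal support, and has an entry $d$. This proves (a).

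Let $B'$ be a basis of $L_I$ and $I_0$ a maximal independent subset of $I$. Then $B=I_0\cup B'$ is a basis of $L$. The group of $B'$ embeds in $G_B$, with fundamental vectors going to fundamental vectors.

If instead coordinates are deleted, a basis $B_0$ of the remaining rows extends to a basis $B$ of $L$. The group of $B_0$ is a quotient of $G_B$, and its fundamental vectors are images of fundamental vectors. This proves (b).

Call a nonzero vector *short* if its entries are $0$, $+1$ or $-1$. Theorem 4, whose proof uses nothing from Theorems 1 and 2, says:

(2.2) a lattice $L$ without a short vector has rank at most $f(\kappa(L),\Delta(L))$.

The passage from such a statement to faces is the one used in [10].

By Lemma 1 we may delete the rows of $A$ which have no finite bound. (If no row remains, there is nothing to prove.) Then $\ell=n-r$, and both $P$ and $P_I$ have the kernel of $A$ as lineality space [13, Chapter 16]. Let $F$ be a minimal face of $P_I$. It contains an integral point $x$, and $F=x+\ker A$.

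Suppose that $z$ is integral and that $|A_iz|$ is at most the slack of $A_i$ at $x$, for every $i$. Then $x+z$ and $x-z$ lie in $P_I$, hence in $F$, so $Az=0$.

Let $I$ be the set of rows with slack $0$ at $x$, and let $L=A\mathbb Z^n$. All other slacks are at least $1$, so $L_I$ has no short vector. The rank of $L_I$ is the depth of the smallest face of $P$ containing $F$. Thus (1.1) follows from (2.2) and Lemma 1.

The rows with slack less than $\kappa$ have rank $r$. Otherwise some primitive vector of $L$ of minimal support would vanish on all of them. Its entries are at most $\kappa$ in absolute value, which contradicts what we just showed. Extending a maximal independent subset of $I$ by such rows gives (1.2). This completes the proof of Theorem 1.

## 3. PROOF OF THEOREM 2

For (1.3), let $A_*$ consist of the rows of $A$ and the rows of the identity matrix. The polyhedra $Q$ are the polyhedra $P$ belonging to $A_*$. An $n$ by $n$ minor of $A_*$ is, up to sign, $1$ or a minor of $A$, so $\Delta(A_*)\le\Delta$. The hypothesis on vertices gives $\kappa(A_*)\le q$, as in Section 1. If $Q_I$ has a vertex, so does $Q$, and (1.1) applies with $\ell=0$.

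For (1.4), we may suppose $k<n$. Let $L$ be the lattice of integral vectors in the kernel of $W$. By Lemma 1, $\kappa(L)\le\kappa$. If $B$ is a basis of $L$, the columns of $W$ outside $B$ form a nonsingular matrix $W'$. The map $y\mapsto W_By$ embeds $G_B$ in $\mathbb Z^k/W'\mathbb Z^k$. Hence $\Delta(L)\le\Delta$.

Let $x$ be a vertex of the integer hull, and let $I$ be the set of its zero coordinates. A short vector $z$ in $L_I$ would make both $x+z$ and $x-z$ feasible. So $L_I$ has no short vector, and its rank is at most $f(\kappa,\Delta)$. This rank is at least $n-|I|-k$, which proves (1.4).

## 4. A THEOREM BY KROEKER AND LUND

Let $M(L)$ be the matroid of the rows of $L$. The matroid of the section $L_I$ is obtained by contracting $I$. A *point* of a matroid is a parallel class of non-loop elements. A *line* is a flat of rank two, and it is *long* if it has at least three points.

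**THEOREM 3.** (Kroeker and Lund [9, Theorem 1.5].) *Let $M$ be a simple matroid of rank $t$, representable over the complex numbers, with no $U_{2,h}$ minor, where $h\ge3$. Then $M$ has at most $t+(h-3)\binom t2$ elements.*

**COROLLARY.** *Let $\kappa=\kappa(L)$.*

(4.1) *Every line of $M(L)$ has at most $2\kappa+1$ points.*

(4.2) *A minor of $M(L)$ or of its dual, of rank at most $t$, has at most $\kappa t^2$ points.*

(4.3) *If $B$ is a basis and $R$ is a set of at most $t$ rows, then the nonzero restrictions to $R$ of the vectors $e_j$ have at most $\kappa t^2$ different directions, up to sign.*

**PROOF.** We use the familiar reduction modulo a prime (compare [11]). Take a prime $\pi$ with $\kappa<\pi\le2\kappa$. By Lemma 1, every nonzero entry of every tableau is a unit modulo $\pi$. Any two bases are joined by single exchanges, so by (2.1) every nonzero minor of a tableau is, up to sign, a product of such entries. Hence reduction modulo $\pi$ preserves the matroid.

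It follows that neither $M(L)$ nor its dual has a $U_{2,\pi+2}$ minor. This gives (4.1). Theorem 3 gives (4.2), because $t+(2\kappa-1)\binom t2\le\kappa t^2$.

For (4.3), repeat the coordinates in $R$, which does not change $\kappa$, so that $R$ may be taken disjoint from $B$. The columns of the submatrix of the tableau with rows $R$ then represent a minor of the dual matroid, of rank at most $t$. Now apply (4.2).

## 5. A SUFFICIENT CONDITION FOR A SHORT VECTOR

**THEOREM 4.** *There is an absolute constant $C$ such that every lattice $L\subset\mathbb Z^m$ of rank greater than $C\kappa(L)^{36}(\log_2\Delta(L))^7$ contains a short vector.*

The proof in [10] that rank $\Delta$ suffices finds $r+1$ points of some $\Lambda_B$ at mutual distance less than $2$ in the maximum norm, and applies the pigeonhole principle. We look instead for many vectors all of whose subset sums have norm less than $2$. Lemma 2 shows that more than $\kappa\log_2\Delta$ of them produce a short vector. Lemmas 3 and 4 find such vectors when a tableau has sparse rows. Lemmas 5 and 6 show that a matroid with many points has a section with such a tableau. When there are few points, we find vectors with disjoint supports.

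For the rest of the section, fix a lattice $L_0$ of rank $r_0\ge1$ with no short vector. Put $\kappa=\kappa(L_0)$ and $\Delta=\Delta(L_0)$. By Lemma 1, $\Delta\ge\kappa\ge2$. We may suppose $r_0\ge\kappa$, since otherwise the required bound on $r_0$ is clear. Put

$$\lambda=\log_2\Delta\ge1,\qquad \mu=\log_2r_0\ge1 .$$

In Lemmas 2, 3, 4 and 6, $L$ is any section of $L_0$ and $r$ is its rank. Thus $L$ has no short vector, $\kappa(L)\le\kappa$, $\Delta(L)\le\Delta$ and $r\le r_0$.

**LEMMA 2.** *Let $B$ be a basis of $L$, and let $d_1,\dots,d_N$ be linearly independent vectors of $\Lambda_B$, each of order at most $\kappa$ modulo $L$. Suppose that every subset sum of these vectors has all entries less than $2$ in absolute value. Then $N\le\kappa\lambda$.*

**PROOF.** This is the character argument of van Emde Boas and Kruyswijk, in the form given in [1]. Start with all characters of $G_B$. At step $j$, the remaining characters take at most $\kappa$ values at $d_j$. Let $\omega_j$ be the most frequent value, and discard the characters which take it. After $N$ steps at most $\Delta(1-1/\kappa)^N$ characters remain.

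If $N>\kappa\lambda$, none remains. Every character then annihilates the element $\prod_j(X^{d_j}-\omega_j)$ of the group algebra $\mathbb C[G_B]$, so this element is zero. The empty subset contributes $\prod_j(-\omega_j)\neq0$ to the coefficient of the identity. Hence some nonempty subset sum also lies in $L$. That sum is nonzero and integral, with entries less than $2$ in absolute value. It is therefore short, a contradiction.

**LEMMA 3.** *Suppose that $L$ has a basis $B$ whose tableau has all entries in $[-1,1]$ and at most two nonzero entries in each row. Then $r\le4\kappa\lambda\mu$.*

**PROOF.** Form a graph with vertex set $B$. Each row with two entries of absolute value $1$ gives an edge joining their columns; parallel edges are allowed. Call the edge *odd* if the two entries are equal. Call a cycle *odd* if it has an odd number of odd edges. Changing the signs of columns does not alter which cycles are odd.

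The submatrix belonging to an odd cycle has determinant $\pm2$. Vertex-disjoint odd cycles give a block diagonal submatrix, so by (2.1) there are at most $\lambda$ of them. As in [4], we remove the short ones first. Delete the vertices of a maximal family of disjoint odd cycles of length at most $2\mu+1$. At least $r-3\lambda\mu$ vertices remain.

Choose a remaining vertex, and let $\rho\ge0$ be the least radius for which the ball of radius $\rho+1$ about it has at most twice as many vertices as the ball of radius $\rho$. Then $\rho\le\mu$. Change signs of columns in the smaller ball so that no edge of a breadth-first spanning tree is odd. Any other edge within that ball closes a cycle of length at most $2\mu+1$ with the tree, so it is not odd either. Keep the smaller ball, remove the larger one from the graph, and repeat.

The kept vertices form a set $J$ with $|J|\ge(r-3\lambda\mu)/2$. Different kept balls are not adjacent, so no odd edge has both ends in $J$. Hence each entry of a subset sum of the signed vectors $\pm e_j$, $j\in J$, is a sum of at most two numbers from $[-1,1]$, not both $1$ and not both $-1$. By Lemma 2, $|J|\le\kappa\lambda$. Therefore $r\le2\kappa\lambda+3\lambda\mu\le4\kappa\lambda\mu$.

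**LEMMA 4.** *Suppose that $L$ has a basis $B$ whose tableau has at most $s$ nonzero entries in each row, where $s\ge1$. Then $r\le64\kappa^3s^3\lambda^2\mu^2$.*

**PROOF.** We may suppose $r\ge9$. For $j$ in $B$, let $i(j)$ be a row in which $e_j$ has its largest absolute value. Let $\hat e_j$ be the multiple of $e_j$ with entry $1$ in that row.

Call a pair $\{j,l\}$ *bad* if row $i(j)$ is nonzero on $e_l$ or row $i(l)$ is nonzero on $e_j$. Call a triple *bad* if some row is nonzero on all three of its vectors. There are at most $rs$ bad pairs. Parallel rows give the same triples, so by (4.2) there are at most $\kappa r^2s^3/6$ bad triples.

Select each element of $B$ independently with probability $\theta=(\kappa rs^3)^{-1/2}$. Then delete one element from each selected bad pair and each selected bad triple. Since $\theta s\le1/3$, the expected number left is at least

$$\theta r-\theta^2rs-\theta^3\kappa r^2s^3/6=\theta r\,(5/6-\theta s)\ge\theta r/2 .$$

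So some set $J$ of at least $\theta r/2$ elements contains no bad pair or triple.

In the section spanned by the $e_j$ with $j\in J$, the rows $i(j)$ form a basis with fundamental vectors $\hat e_j$. Its tableau satisfies the hypotheses of Lemma 3. Hence $\theta r/2\le4\kappa\lambda\mu$, and squaring gives the result.

**LEMMA 5.** *Let $N$ be a simple minor of $M(L_0)$ of rank $b$, in which every circuit has at most $s+1$ elements, where $s\ge1$. Then $N$ has at most $\kappa s^2b$ elements.*

**PROOF.** We use induction on $b$. If $N$ has no circuit, it has $b$ elements. Otherwise let $Z$ be a largest circuit and $x$ an element of $Z$.

Every long line through $x$ lies in the closure of $Z$. For suppose that $x,u,v$ are points of a line which does not. Then $x$ is a combination of $u$ and $v$ with both coefficients nonzero. Substitute this in the linear relation on $Z$. The result is a relation with full support on $(Z-x)\cup\{u,v\}$, a set of $|Z|+1$ elements and of rank $|Z|$. This set is thus a circuit larger than $Z$, which is impossible.

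It follows that contracting $x$ and simplifying removes only points in the closure of $Z$. By (4.2) there are at most $\kappa s^2$ of these. The new matroid has rank $b-1$ and no circuit with more than $s+1$ elements, so the induction applies.

**LEMMA 6.** *The matroid $M(L)$ has at most $\gamma r$ points, where $\gamma=2^{13}\kappa^{15}\lambda^2\mu^2$.*

**PROOF.** Let $p$ be a nonzero row. By induction on $r$, it suffices to show that contracting $p$ lowers the number of points by at most $\gamma$. Let $\mathcal F$ be the set of long lines through $p$, regarded as points of $M(L)/p$. By (4.1), the number of points falls by at most $1+2\kappa|\mathcal F|$.

Take lines of $\mathcal F$ which are independent in $M(L)/p$, say $t$ of them. On the $j$-th choose rows $u_j$ and $v_j$ so that $p,u_j,v_j$ belong to different points. Then

$$v_j=\beta_j(u_j-g_jp),\qquad \beta_j\neq0,\quad g_j\ne0 .$$

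Extend $p,u_1,\dots,u_t$ to a basis $B$, and put $s=2\kappa^2$. We claim:

(5.1) every row is nonzero on at most $s$ of the vectors $e_{u_1},\dots,e_{u_t}$.

(The argument is akin to the exclusion of large spikes in [12].) For $T\subset\{1,\dots,t\}$ let

$$y_T=e_p+\sum_{j\in T}g_je_{u_j}.$$

This is the fundamental vector of $p$ for the basis obtained from $B$ by replacing $u_j$ with $v_j$ for all $j$ in $T$. By Lemma 1 its entries are fractions $a/d$ with $|a|\le\kappa$ and $1\le d\le\kappa$. There are at most $2\kappa^2+1$ such numbers. On the other hand, $h$ nonzero real numbers have at least $h+1$ different subset sums. So a row which is nonzero on $h$ of the vectors $e_{u_j}$ takes at least $h+1$ values on the $y_T$. This proves (5.1).

We use the claim twice. First let $t=b$, the rank of $\mathcal F$ in $M(L)/p$. Lemma 4, applied to the section spanned by the $e_{u_j}$, gives

$$b\le64\kappa^3s^3\lambda^2\mu^2=2^9\kappa^9\lambda^2\mu^2 .$$

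Next take a circuit of $\mathcal F$ with $t+1$ elements, and choose the $u_j$ on $t$ of its lines. A row on the last line, not parallel to $p$, is nonzero on every $e_{u_j}$. Hence $t\le s$, and Lemma 5 gives

$$|\mathcal F|\le\kappa s^2b\le2^{11}\kappa^{14}\lambda^2\mu^2 .$$

Thus $1+2\kappa|\mathcal F|\le\gamma$, and the lemma is proved.

The next lemma is due to Kuhlmann and Weismantel [10, Lemma 2]. We include a version of their proof.

**LEMMA 7.** *There are a basis $B$ of $L_0$ and signs $\sigma_j$ such that the vectors $\sigma_je_j$ have all entries in $[-1,1]$, and no row is $1$ on one of them and $-1$ on another.*

**PROOF.** Choose a linear function $w$ which is nonzero on every fundamental vector of every basis. For a basis $B$, let $w^B\in\mathbb R^m$ be the vector of coefficients expressing $w$ in the rows of $B$. Its entry at $j\in B$ is $w(e_j)$. Among the bases with $|G_B|=\Delta$, take one for which $w^B$ has the greatest Euclidean length. Let $\sigma_j$ be the sign of $w(e_j)$. By (2.1) the entries of the tableau lie in $[-1,1]$.

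Suppose that row $i$ is $1$ on $\sigma_je_j$ and $-1$ on $\sigma_le_l$. Then $B-j+i$ and $B-l+i$ are bases whose groups have order $\Delta$. Let $\eta$ be the linear relation among the rows of $B+i$, scaled so that $\eta_i=1$. The coefficient vectors of these two bases are

$$w^B+|w(e_j)|\,\eta\qquad\text{and}\qquad w^B-|w(e_l)|\,\eta .$$

The vector $w^B$ lies strictly between them, so one of them is longer. This contradiction proves the lemma.

**PROOF OF THEOREM 4.** Write $r=r_0$, and take the vectors $\sigma_je_j$ of Lemma 7. At least $r/\kappa$ of them have the same order $d\le\kappa$ modulo $L_0$. Call these the *columns*. The difference of two distinct columns is a nonzero vector of $\Lambda_B$. Its order divides $d$, and its entries are less than $2$ in absolute value.

Let $t$ be the largest nonnegative integer with $6\kappa^3t^2<r$. We shall show that

$$t\le51\gamma\kappa\lambda\mu^2 . \tag{5.2}$$

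We may suppose $t\ge1$. There are more than $6\kappa^2t^2$ columns. Their entries are multiples of $1/d$ in $[-1,1]$, so each direction in (4.3) accounts for at most $2d$ nonzero restrictions. The columns therefore have at most $1+2\kappa^2t^2\le3\kappa^2t^2$ different restrictions to any $t$ rows.

We now select pairs of nearly equal columns by the reweighting method of Chazelle and Welzl [5]. (Nearly equal columns are used for a different matroid problem in [6].) Say that a point of $M(L_0)$ *separates* two columns if its rows are nonzero on their difference. Put $\varepsilon=2(\ln r)/t$. The basic step is this.

(5.3) Give the points positive weights. Then among any more than $3\kappa^2t^2$ columns there are two whose separating points carry at most a fraction $\varepsilon$ of the total weight.

This is clear if $\varepsilon\ge1$. Otherwise draw $t$ points independently, with probabilities proportional to the weights. A pair whose separating points carry more than the fraction $\varepsilon$ is separated by none of the drawn points with probability at most $e^{-\varepsilon t}=r^{-2}$. There are fewer than $r^2$ pairs, so some draw separates every such pair. But two of the given columns agree on the drawn points. These two satisfy (5.3).

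Start with weight $1$ on each point. By (4.2) the total weight is at most $\kappa r^2$. Choose two columns by (5.3), set them aside, and double the weights of the points separating them. Do this $t$ times. Enough columns remain at each stage, because $6\kappa^2t^2-2t>3\kappa^2t^2$. The final total weight is at most

$$\kappa r^2(1+\varepsilon)^t\le\kappa r^4\le r^5 .$$

Hence no weight is doubled more than $5\mu$ times. If $d_1,\dots,d_t$ are the differences of the chosen pairs, every row is therefore nonzero on at most $5\mu$ of them.

Join $d_j$ and $d_l$ by an edge if their supports meet. All these vectors lie in the space spanned by the $2t$ chosen columns. By Lemma 6, the section spanned by these columns has at most $2\gamma t$ points. Rows belonging to the same point of the section are nonzero on the same $d_j$. So the graph has at most

$$2\gamma t\cdot(5\mu)^2/2=25\gamma\mu^2t$$

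edges. By Turán's theorem it has an independent set of at least $t/(50\gamma\mu^2+1)\ge t/(51\gamma\mu^2)$ vertices.

The vectors in this set have disjoint supports, so they satisfy the hypotheses of Lemma 2. There are thus at most $\kappa\lambda$ of them, which proves (5.2).

By the choice of $t$,

$$r\le6\kappa^3(t+1)^2\le6\kappa^3(52\gamma\kappa\lambda\mu^2)^2\le2^{40}\kappa^{35}\lambda^6(\log_2r)^8 .$$

Since $(\log_2r)^8$ is at most an absolute constant times $r^{1/36}$, it follows that

$$r\le C\kappa^{36}\lambda^{216/35}\le C\kappa^{36}\lambda^7$$

for an absolute constant $C\ge1$. This completes the proof of Theorem 4.

## 6. HOW FAR THE BOUND CAN BE LOWERED

A sequence in a finite abelian group $G$ is *zero-sum free* if no nonempty subsequence has sum $0$. Let $\mathsf d(G)$ be the greatest length of such a sequence, so that $\mathsf d(G)+1$ is the Davenport constant. The following construction extends the example of [10], which is the case of a cyclic group.

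**THEOREM 5.** *Let $G$ be a nontrivial finite abelian group, and let $n=\mathsf d(G)$. There is an integral matrix $A$ with $n$ columns and rank $n$ such that every $G_S$ is isomorphic to $G$, and the only integral point of $\{x\mid -1\le Ax\le1\}$ is the interior point $0$.*

**PROOF.** Let $g_1,\dots,g_n$ be zero-sum free. These elements generate $G$, for otherwise the sequence could be lengthened. Let the columns of $H$ be a basis of the lattice of integral $y$ with $\sum y_ig_i=0$. Let $T$ be the matrix of the forms $y_i-y_j$ for $0\le i<j\le n$, where $y_0=0$. Put $A=TH$.

As $T$ is totally unimodular, every $G_S$ is isomorphic to $\mathbb Z^n/H\mathbb Z^n$, and hence to $G$. Suppose that $x$ is integral with $-1\le Ax\le1$, and let $y=Hx$. The numbers $0,y_1,\dots,y_n$ differ pairwise by at most $1$, so $y$ or $-y$ has all entries $0$ or $1$. The sequence being zero-sum free, $y=0$, and so $x=0$. This proves the theorem.

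Take for $G$ the direct sum of $t$ cyclic groups of order $q$. Repeating each generator $q-1$ times gives a zero-sum free sequence. We obtain a matrix with $\Delta=q^t$ and with all denominators at most $q$, for which a vertex of an integer hull lies on no face of dimension less than

$$(q-1)t=(q-1)\log_q\Delta .$$

This number is at least $q-1$ and at least $\log_2\Delta$. So neither parameter can be omitted from Theorem 1, and for these values $f(q,\Delta)$ is bounded by a constant times a fixed power of the true answer.

The same conclusion can be stated with one parameter.

**THEOREM 6.** *Let $D$ be the largest of the numbers $\mathsf d(G_S)$ over the bases $S$ of $A$. Then every minimal face of the integer hull of $P(b;b')$ lies in a face of depth at most $2^{36}CD^{43}$.*

**PROOF.** An element of order $\kappa$, repeated $\kappa-1$ times, is zero-sum free. Hence $\kappa(A)\le D+1$. A direct sum of cyclic groups of orders $n_i$ has a zero-sum free sequence of length $\sum(n_i-1)\ge\sum\log_2n_i$. Hence $\log_2\Delta(A)\le D$. Now apply Theorem 1.

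By Theorem 5, the bound in Theorem 6 cannot be replaced by anything less than $D$. We do not know whether a constant multiple of $D$ suffices. Nor do we know whether, for fixed $\kappa$, a constant multiple of $\log\Delta$ suffices in Theorem 1.

## BIBLIOGRAPHY

[1] ALFORD, W. R., GRANVILLE, A., and POMERANCE, C., "There are infinitely many Carmichael numbers," Annals of Mathematics, Vol. 139, 1994.

[2] ALIEV, I., DE LOERA, J. A., EISENBRAND, F., OERTEL, T., and WEISMANTEL, R., "The support of integer optimal solutions," SIAM Journal on Optimization, Vol. 28, 2018.

[3] APPA, G., and KOTNYEK, B., "Rational and integral k-regular matrices," Discrete Mathematics, Vol. 275, 2004.

[4] BOCK, A., FAENZA, Y., MOLDENHAUER, C., and RUIZ-VARGAS, A. J., "Solving the stable set problem in terms of the odd cycle packing number," Proceedings of FSTTCS, 2014.

[5] CHAZELLE, B., and WELZL, E., "Quasi-optimal range searching in spaces of finite VC-dimension," Discrete and Computational Geometry, Vol. 4, 1989.

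[6] DAVIES, J., HATZEL, M., KNAUER, K., McCARTY, R., and UECKERDT, T., "Girth in GF(q)-representable matroids," 2025.

[7] EKBATANI, F., NATURA, B., and VÉGH, L. A., "Circuit imbalance measures and linear programming," arXiv:2108.03616.

[8] HOFFMAN, A. J., and KRUSKAL, J. B., "Integral boundary points of convex polyhedra," in Linear Inequalities and Related Systems, Princeton University Press, 1956, pp. 223–246.

[9] KROEKER, M. E., and LUND, B., "Ordinary lines, point degrees, and matroid density," arXiv:2610.21415.

[10] KUHLMANN, S., and WEISMANTEL, R., "A threshold number for the shortest vector problem in the infinity norm," arXiv:2508.02249, revised version.

[11] LEE, J., "Subspaces with well-scaled frames," Linear Algebra and its Applications, Vol. 114/115, 1989.

[12] PAAT, J., STALLKNECHT, I., WALSH, Z., and XU, L., "On the column number and forbidden submatrices for Δ-modular matrices," SIAM Journal on Discrete Mathematics, Vol. 38, 2024.

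[13] SCHRIJVER, A., Theory of Linear and Integer Programming, Wiley, 1986.

[14] VESELOV, S. I., and CHIRKOV, A. J., "Integer program with bimodular matrix," Discrete Optimization, Vol. 6, 2009.
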